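# A Short Convergence Proof for Approximate DCA and Difference of Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

El Halabi, Orfanides and Hoheisel (2023) proved a convergence theorem for the DC algorithm (DCA) with inexact steps. From it they deduced that DCA and its complete form (CDCA) reach, respectively, approximate local and strong local minima of a difference of submodular functions. We give simpler proofs of these results with no additional hypotheses. The descent and criticality claims of the convergence theorem are all read off one inequality, obtained by adding two instances of the definition of strong convexity. The guarantees for set functions do not need that theorem: they follow by evaluating the convex subproblem on the segment between two nested sets. This argument also replaces the dimension in the error bound by the distance between the two sets, and the resulting bound is tight.

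## 1. Introduction

Let $G$ and $H$ be normalized submodular functions on a ground set $V$ of size $d$. Difference of submodular (DS) minimization is the problem

$$F^\star=\min_{X\subseteq V}F(X),\qquad F:=G-H. \tag{1}$$

It is hard to approximate (Iyer & Bilmes, 2012), so descent methods, starting with that of Narasimhan & Bilmes (2005), aim for local minima.

The Lovász extension turns (1) into a difference of convex (DC) program. El Halabi, Orfanides & Hoheisel (2023), cited below as EOH, apply DCA and CDCA to this program. Their main theorem (Theorem 3.1) concerns an arbitrary DC program in which both halves of each DCA step are inexact. It gives approximate descent, approximate criticality and convergence rates. Their guarantees for Problem (1) are then derived by establishing criticality or strong criticality, removing a regularizer from an approximate subdifferential, and applying a local optimality condition.

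This note shortens both parts of that analysis. Its contributions are as follows.

- We prove the main theorem in full from the single inequality (7). Discarding two nonnegative terms gives descent. Keeping them gives criticality of both endpoints of the step.
- We prove the guarantees for Problem (1) directly, without the main theorem, strong convexity estimates, or any calculus of approximate subdifferentials. Integral and rounded iterates are handled together.
- The direct proof gives a sharper error bound. For local minima, the error no longer depends on $d$.

The only outside results used are $\varphi^{**}=\varphi$ for closed proper convex $\varphi$ and the textbook facts in Proposition 2.2. The table shows which steps are replaced. Numbering of EOH follows the arXiv version that contains their erratum.

| Result of EOH | Their proof passes through | Proof here |
|---|---|---|
| Theorem 3.1 (convergence) | The imported Lemma D.1, two one-sided estimates, two transfers of a subgradient between iterates, and a signed splitting of the tolerance | (7) |
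| Corollary 3.2 (local minima) | Theorem 3.1, Lemmas D.1 and D.3, Proposition 2.7 | (9) and Lemma 3.2 |
| Theorem 4.3 (strong criticality) | Theorem 3.1, Lemma E.1 | (9) |
| Corollaries 4.4 and E.2 (strong local minima) | Theorem D.5, Lemmas D.1, D.3 and E.1, Proposition 2.7 | (9) and Lemma 3.2 |

### 1.1. Additional related work

The primal-dual analysis of exact DCA is due to Pham Dinh & Le Thi (1997), and that of exact CDCA to Pham Dinh & Souad (1988). Niu (2022) gives concise proofs for exact steps, as do Gratton & Toint (2026) in the smooth case. Faust et al. (2023) study exact DCA through Bregman divergences, to which the gaps used below reduce for exact smooth steps. Abbaszadehpeivasti et al. (2024) and Yurtsever & Sra (2022) prove $O(1/k)$ rates.

Two arguments for inexact steps are closest to ours, and each gives part of the main theorem. Khanh et al. (2026, proof of Lemma 3.4) test approximate subgradients at a midpoint and obtain Theorem 3.1-a with $t_x=t_y=1/2$ and equal tolerances. The corresponding estimate for one function and general $t$ is Lemma 5 of Pham Dinh et al. (2022), which EOH import. Maskan et al. (2025, Theorem 1) use the majorization bound (9) to obtain the first inclusion in Theorem 3.1-b when $\epsilon_y=0$. Our observation is that the remainder discarded in the first argument already measures criticality, so a second argument is unnecessary.

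For set functions, Orfanides et al. (2025) extend the approach of EOH to larger domains and quote the DC results from there. The exactness of the greedy bound along a chain was used by Narasimhan & Bilmes (2005), and we take from EOH the idea of placing two nested sets on a common chain. Testing a proximal model along a segment is a standard device in convex optimization; see Nesterov (2013). Choosing the best of several convex models to strengthen stationarity also underlies the method of Pang et al. (2017).

## 2. Preliminaries

This section fixes notation and records the standard facts we use.

**Notation.** Let $V=\{1,\dots,d\}$. We write $\mathbf 1_X$ for the indicator vector of $X$, $X\triangle Y$ for the symmetric difference, and $\|\cdot\|$ for the Euclidean norm. The *prefixes* of a permutation $\sigma$ of $V$ are the sets $S^\sigma_i=\{\sigma(1),\dots,\sigma(i)\}$ for $0\le i\le d$. We say that $\sigma$ *sorts* $x$ if $x_{\sigma(1)}\ge\dots\ge x_{\sigma(d)}$. The class of proper lower semicontinuous convex functions on $\mathbb R^d$ is $\Gamma_0$. The function $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere. An *$\eta$-minimizer* of a function is a point whose value exceeds the infimum by at most $\eta$.

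**DS minimization.** A set function $H$ is normalized if $H(\emptyset)=0$. It is submodular if $H(X)+H(Y)\ge H(X\cup Y)+H(X\cap Y)$ for all $X,Y$.

**Definition 2.1.** A set $X$ is an *$\eta$-local minimum* of $F$ if $F(X)\le F(Y)+\eta$ whenever $|X\triangle Y|=1$. It is an *$\eta$-strong local minimum* if the same inequality holds whenever $Y\subseteq X$ or $Y\supseteq X$.

The greedy vector $s^\sigma$ of $H$ has entries $s^\sigma_{\sigma(i)}=H(S^\sigma_i)-H(S^\sigma_{i-1})$. The Lovász extension of $H$ is $h_L(x)=\langle s^\sigma,x\rangle$, where $\sigma$ sorts $x$. The extensions $g_L$ of $G$ and $f_L=g_L-h_L$ of $F$ are defined in the same way.

**Proposition 2.2** (Lovász, 1983; see Bach, 2013, Chapter 3). *For normalized submodular $G$ and $H$:*

a) *$g_L(\mathbf 1_X)=G(X)$ and $h_L(\mathbf 1_X)=H(X)$. If $X$ is a prefix of $\sigma$, then $\langle s^\sigma,\mathbf 1_X\rangle=H(X)$.*

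b) *$g_L$ and $h_L$ are convex, and $s^\sigma$ is a subgradient of $h_L$ at every point sorted by $\sigma$.*

c) *If $\sigma$ sorts $x\in[0,1]^d$ and $\mathrm{Round}_F(x)$ is a prefix of $\sigma$ with least $F$ value, then $F(\mathrm{Round}_F(x))\le f_L(x)$.*

**DC programming.** A DC program has the form

$$f^\star=\inf_x f(x),\qquad f=g-h,\qquad g,h\in\Gamma_0, \tag{2}$$

with $f=+\infty$ outside $\operatorname{dom}g$. As in EOH, $f^\star$ is assumed finite, which forces $\operatorname{dom}g\subseteq\operatorname{dom}h$.

Let $\varphi\in\Gamma_0$. Its conjugate is $\varphi^*(y)=\sup_z\{\langle z,y\rangle-\varphi(z)\}$. We write $y\in\partial_\eta\varphi(x)$ if $\varphi(z)\ge\varphi(x)+\langle y,z-x\rangle-\eta$ for all $z$, and set $\partial=\partial_0$. The *Fenchel–Young gap*

$$D_\varphi(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ \ge 0$$

is the amount by which $x$ fails to minimize $\varphi-\langle\cdot,y\rangle$. Hence

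$$y\in\partial_\eta\varphi(x)\iff D_\varphi(x,y)\le\eta\iff x\in\partial_\eta\varphi^*(y). \tag{3}$$

The first equivalence restates the definition. The second is the first applied to $\varphi^*$, since $\varphi^{**}=\varphi$ (Rockafellar, 1970, Theorem 12.2).

Let $\rho(\varphi)$ be the supremum of the $\mu\ge0$ for which $\varphi-\frac\mu2\|\cdot\|^2$ is convex. For $a,b\in\operatorname{dom}\varphi$ and $t\in(0,1]$, the defining convexity inequality, divided by $t$, reads

$$\frac{\varphi(a+t(b-a))}{t}+\frac{\rho(\varphi)(1-t)}2\|a-b\|^2\ \le\ \varphi(b)-\varphi(a)+\frac{\varphi(a)}t. \tag{4}$$

We take $\rho(g)$ and $\rho(h)$ to be finite. Otherwise $\operatorname{dom}g$ is a single point, the iterates below never move, and any finite value can replace an infinite modulus.

**Definition 2.3.** A point $x\in\operatorname{dom}g$ is *$(\eta_1,\eta_2)$-critical* for $g-h$ if $\partial_{\eta_1}g(x)\cap\partial_{\eta_2}h(x)\neq\emptyset$. It is *$\eta$-strong critical* if $\partial h(x)\subseteq\partial_\eta g(x)$.

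Given $x^0\in\operatorname{dom}g$ and $\epsilon_x,\epsilon_y\ge0$, *approximate DCA* takes steps

$$y^k\in\partial_{\epsilon_y}h(x^k),\qquad x^{k+1}\in\partial_{\epsilon_x}g^*(y^k). \tag{5}$$

By (3), the second condition says that $x^{k+1}$ is an $\epsilon_x$-minimizer of $g-\langle\cdot,y^k\rangle$. In particular, $g$ and $h$ are finite at all iterates. *Approximate CDCA* is the case in which $\epsilon_y=0$ and

$$y^k\in\operatorname{argmin}\{\langle x^k,y\rangle-g^*(y):y\in\partial h(x^k)\}. \tag{6}$$

The classical CDCA also restricts the choice of $x^{k+1}$. Like EOH, we do not need that restriction.

## 3. DS Minimization via DCA

We first prove the main theorem for a general DC program. We then treat Problem (1) by an independent argument.

**Theoretical guarantees.**

**Theorem 3.1** (EOH, Theorem 3.1). *Let $\{x^k\}$ and $\{y^k\}$ satisfy (5) for a DC program (2). For any $t_x,t_y\in(0,1]$, put*

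$$\bar\rho=\rho(g)(1-t_x)+\rho(h)(1-t_y),\qquad \bar\epsilon=\frac{\epsilon_x}{t_x}+\frac{\epsilon_y}{t_y},$$

*and let $\Delta_k=f(x^k)-f(x^{k+1})$. For all $k\ge0$, $K\ge1$ and $\epsilon\ge0$:*

a) *$\Delta_k\ge\frac{\bar\rho}2\|x^k-x^{k+1}\|^2-\bar\epsilon$.*

b) *If $\Delta_k\le\epsilon$, then with $\epsilon'=\epsilon+\epsilon_x+\epsilon_y$,*

$$y^k\in\partial_{\epsilon'}g(x^k)\cap\partial_{\epsilon_y}h(x^k),\qquad y^k\in\partial_{\epsilon_x}g(x^{k+1})\cap\partial_{\epsilon'}h(x^{k+1}).$$

*Thus $x^k$ is $(\epsilon',\epsilon_y)$-critical and $x^{k+1}$ is $(\epsilon_x,\epsilon')$-critical. Also $\frac{\bar\rho}2\|x^k-x^{k+1}\|^2\le\bar\epsilon+\epsilon$.*

c) *$\min_{k<K}\Delta_k\le(f(x^0)-f^\star)/K$.*

d) *If $\bar\rho>0$ (otherwise the bound is vacuous), then*

$$\min_{k<K}\|x^k-x^{k+1}\|\le\sqrt{\frac2{\bar\rho}\Big(\frac{f(x^0)-f^\star}K+\bar\epsilon\Big)}.$$

*Proof.* Write $x=x^k$, $x^+=x^{k+1}$, $p=D_g(\cdot,y^k)$ and $q=D_h(\cdot,y^k)$. By (3), the step (5) says that $p(x^+)\le\epsilon_x$ and $q(x)\le\epsilon_y$. The functions $p,q$ are nonnegative and have the same moduli as $g,h$, and $p-q$ differs from $f$ by a constant. Apply (4) to $p$ from $x^+$ towards $x$, apply it to $q$ from $x$ towards $x^+$, and add:

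$$\boxed{\ \frac{p\big(x^++t_x(x-x^+)\big)}{t_x}+\frac{q\big(x+t_y(x^+-x)\big)}{t_y}+\frac{\bar\rho}2\|x-x^+\|^2\ \le\ \Delta_k+\bar\epsilon.\ } \tag{7}$$

Dropping the first two terms gives (a) and the last claim of (b). At $t_x=t_y=1$, inequality (7) reads $p(x)+q(x^+)\le\Delta_k+\epsilon_x+\epsilon_y$. If $\Delta_k\le\epsilon$, both summands are therefore at most $\epsilon'$, which by (3) is the rest of (b). Item (c) holds because $\sum_{k<K}\Delta_k\le f(x^0)-f^\star$. Item (d) is (a) at an index attaining the minimum in (c). ∎

Appendix A shows that the same proof contains the more detailed form of the theorem given in the appendix of EOH.

**The convex model.** For $x\in\operatorname{dom}g$ and $y\in\partial h(x)$, define

$$m_{x,y}(z)=g(z)-h(x)-\langle y,z-x\rangle,\qquad M(x,y)=\inf_z m_{x,y}(z). \tag{8}$$

The subgradient inequality gives $f\le m_{x,y}$. So every $\epsilon_x$-minimizer $x^+$ of $g-\langle\cdot,y\rangle$ satisfies

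$$f(x^+)\le m_{x,y}(x^+)\le M(x,y)+\epsilon_x. \tag{9}$$

**DCA with integral or rounded iterates.** For Problem (1), EOH fix $\rho\ge0$ and use the decomposition

$$g=g_L+\delta_{[0,1]^d}+\tfrac\rho2\|\cdot\|^2,\qquad h=h_L+\tfrac\rho2\|\cdot\|^2. \tag{10}$$

Then $f=f_L$ on the cube, and $f^\star=F^\star$ by Proposition 2.2. We consider any sequence of sets $X^k$, with $x^k=\mathbf 1_{X^k}$, such that

$$y^k\in\partial h(x^k),\qquad \tilde x^{k+1}\text{ is an $\epsilon_x$-minimizer of }g-\langle\cdot,y^k\rangle,\qquad F(X^{k+1})\le f(\tilde x^{k+1}). \tag{11}$$

This covers integral iterates, where $\mathbf 1_{X^{k+1}}=\tilde x^{k+1}$. It also covers the rounded variant DCAR, where $X^{k+1}=\mathrm{Round}_F(\tilde x^{k+1})$.

Errors will be expressed through

$$\omega_r(\eta)=\inf_{0<t\le1}\Big(\frac\eta t+\frac{\rho rt}2\Big)=\begin{cases}\sqrt{2\rho r\eta}&\text{if }\eta\le\rho r/2,\\ \rho r/2+\eta&\text{otherwise.}\end{cases} \tag{12}$$

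This quantity is nondecreasing in $r$. The error in the guarantees of EOH is $\omega_d(\epsilon+\epsilon_x)$.

**Lemma 3.2.** *Under (10), let $X$ and $Y$ be prefixes of $\sigma$, and put $x=\mathbf 1_X$ and $y=\rho x+s^\sigma\in\partial h(x)$. If $M(x,y)\ge F(X)-\eta$ for some $\eta\ge0$, then $F(X)\le F(Y)+\omega_{|X\triangle Y|}(\eta)$.*

*Proof.* Since $h_L(x)=\langle s^\sigma,x\rangle$, for $z$ in the cube we have

$$m_{x,y}(z)=\big[g_L(z)-\langle s^\sigma,z\rangle\big]+\tfrac\rho2\|z-x\|^2.$$

By Proposition 2.2, the bracket is convex and equals $F(X)$ at $\mathbf 1_X$ and $F(Y)$ at $\mathbf 1_Y$. Evaluating at $z=(1-t)\mathbf 1_X+t\mathbf 1_Y$ with $t\in(0,1]$ gives

$$F(X)-\eta\ \le\ (1-t)F(X)+tF(Y)+\tfrac\rho2t^2|X\triangle Y|.$$

Rearrange, divide by $t$, and take the infimum over $t$. ∎

**Theorem 3.3.** *Consider a sequence satisfying (11), and let $\epsilon\ge0$.*

a) *$F(X^{k+1})\le F(X^k)+\epsilon_x$ for all $k$. If $\epsilon>0$, the stopping test $F(X^k)-F(X^{k+1})\le\epsilon$ holds for some $k\le(F(X^0)-F^\star)/\epsilon$.*

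b) *Suppose the test holds at $k$ and $y^k=\rho x^k+s^\sigma$, where $X^k$ is a prefix of $\sigma$. Then every prefix $Y$ of $\sigma$ satisfies*

$$F(X^k)\le F(Y)+\omega_{|X^k\triangle Y|}(\epsilon+\epsilon_x).$$

c) *Suppose step $k$ is tried with permutations $\sigma_1,\dots,\sigma_d$, where $X^k$ and $X^k\triangle\{i\}$ are prefixes of $\sigma_i$, and $X^{k+1}$ is the best resulting set. If the test holds at $k$, then $X^k$ is an $\omega_1(\epsilon+\epsilon_x)$-local minimum of $F$.*

*Proof.* By (9) and (11), $F(X^{k+1})\le M(x^k,y^k)+\epsilon_x$. Since $M(x^k,y^k)\le m_{x^k,y^k}(x^k)=F(X^k)$, the first claim of (a) follows. The second holds because each failed test lowers $F$ by more than $\epsilon$.

If the test holds, then $M(x^k,y^k)\ge F(X^k)-\epsilon-\epsilon_x$, and Lemma 3.2 gives (b). In (c), the best set satisfies (11) for each $\sigma_i$, so (b) applies with $Y=X^k\triangle\{i\}$ for every $i$. ∎

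**Effect of regularization.** Bounding $\omega_r$ by $\omega_d$ in Theorem 3.3 recovers Corollary 3.2 of EOH, with or without rounding. For $\epsilon+\epsilon_x\le\rho/2$, item (c) lowers their local minimality error from $\sqrt{2\rho d(\epsilon+\epsilon_x)}$ to $\sqrt{2\rho(\epsilon+\epsilon_x)}$. Example B.1 shows that $\omega_r$ cannot be replaced by a smaller function.

## 4. DS Minimization via CDCA

By the definition of the conjugate,

$$M(x,y)=\langle x,y\rangle-g^*(y)-h(x).$$

Rule (6) therefore selects the model with the lowest infimum. As a result, (9) holds for all subgradients at once.

**Theoretical guarantees.**

**Theorem 4.1** (EOH, Theorem 4.3). *For any DC program (2), consider a step of approximate CDCA with $f(x^k)-f(x^{k+1})\le\epsilon$, where $\epsilon\ge0$. Then $x^k$ is $(\epsilon+\epsilon_x)$-strong critical.*

*Proof.* For every $y\in\partial h(x^k)$, (9) and (6) give

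$$f(x^k)-\epsilon\le f(x^{k+1})\le M(x^k,y^k)+\epsilon_x\le M(x^k,y)+\epsilon_x.$$

After cancelling $h(x)$, the inequality $M(x,y)\ge f(x)-\eta$ is the definition of $y\in\partial_\eta g(x)$. ∎

**Corollary 4.2.** *Under (10), if $\mathbf 1_X$ is $\eta$-strong critical, then*

$$F(X)\le F(Y)+\omega_{|X\triangle Y|}(\eta)\qquad\text{whenever }Y\subseteq X\text{ or }Y\supseteq X.$$

*In particular, $X$ is an $\omega_d(\eta)$-strong local minimum of $F$, which is Corollary 4.4 of EOH.*

*Proof.* The hypothesis says that $M(\mathbf 1_X,y)\ge F(X)-\eta$ for all $y\in\partial h(\mathbf 1_X)$. Two nested sets are prefixes of a common permutation, so Lemma 3.2 applies. ∎

**CDCA with integral or rounded iterates.** Let a sequence satisfy (11) with $y^k$ chosen by (6). This includes the rounded variant CDCAR. The stopping test implies $f(x^k)-f(\tilde x^{k+1})\le\epsilon$, so Theorem 4.1 applies to the step from $x^k$ to $\tilde x^{k+1}$. By Corollary 4.2, $X^k$ is then an $\omega_d(\epsilon+\epsilon_x)$-strong local minimum of $F$. For $\epsilon>0$, Theorem 3.3-a shows that this happens for some $k\le(F(X^0)-F^\star)/\epsilon$.

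## 5. Conclusion

Once both DC components are replaced by their Fenchel–Young gaps, descent and criticality of approximate DCA follow from the same inequality. Local and strong local minimality for DS functions require only majorization and convexity on a segment. As in EOH, the guarantees for CDCA assume that (6) is solved exactly, and we do not address the cost of doing so.

## A. Detailed Forms of Theorem 3.1

Theorems D.2 and D.5 of EOH record some intermediate estimates. They are not needed above, but they can be read off our proof.

Keep the notation of the proof of Theorem 3.1, and set $T_\varphi=\varphi(x)-\varphi(x^+)-\langle y^k,x-x^+\rangle$. Then $T_g=p(x)-p(x^+)$, $-T_h=q(x^+)-q(x)$ and $\Delta_k=T_g-T_h$. The two instances of (4), before they are added, give

$$T_g\ge\frac{\rho(g)(1-t_x)}2\|x-x^+\|^2-\frac{\epsilon_x}{t_x},\qquad -T_h\ge\frac{\rho(h)(1-t_y)}2\|x-x^+\|^2-\frac{\epsilon_y}{t_y}.$$

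Since $0\le p(x^+)\le\epsilon_x$ and $0\le q(x)\le\epsilon_y$, we also have

$$T_g\le p(x)\le T_g+\epsilon_x,\qquad -T_h\le q(x^+)\le-T_h+\epsilon_y.$$

By (3), the upper bounds give the criticality claims of their Theorem D.2, and the lower bounds give the converses. When $\Delta_k\le\epsilon$, their splitting $\epsilon=\epsilon_1+\epsilon_2$ is realized by $\epsilon_1=T_g\ge-\epsilon_x$ and $\epsilon_2=\epsilon-T_g\ge-T_h\ge-\epsilon_y$.

All of this concerns a single step, so it applies to (11) with $x^+=\tilde x^{k+1}$ and $\epsilon_y=0$. Using $\rho(g),\rho(h)\ge\rho$ and letting $t_y\to0$, we obtain

$$F(X^k)-F(X^{k+1})\ \ge\ f(x^k)-f(\tilde x^{k+1})\ \ge\ \frac{\rho(2-t_x)}2\|x^k-\tilde x^{k+1}\|^2-\frac{\epsilon_x}{t_x}.$$

The left side is at most $(F(X^0)-F^\star)/K$ for some $k<K$. This gives the rates in their Theorem D.5.

## B. Remarks on the Error Bound

The following example shows that the bounds in Theorem 3.3 and Corollary 4.2 are attained.

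**Example B.1.** Fix $a>0$ and $R\subseteq V$ with $|R|=r\ge1$. Let $G(Z)=-a|Z\cap R|$, $H=0$ and $X^k=\emptyset$. Then $\partial h(0)=\{0\}$, so DCA and CDCA both take $y^k=0$, whatever permutation is used. On the cube, the model is

$$m_{0,0}(z)=-a\sum_{i\in R}z_i+\tfrac\rho2\|z\|^2.$$

Its minimum is $-\eta$, where $\eta=ra^2/(2\rho)$ if $a\le\rho$, and $\eta=r(a-\rho/2)$ otherwise. Thus $0$ is $\eta$-strong critical. With $\epsilon_x=\eta$, the integral step $\tilde x^{k+1}=0$, $X^{k+1}=\emptyset$ is valid and meets the stopping test with $\epsilon=0$. In both cases,

$$F(\emptyset)-F(R)=ar=\omega_r(\eta).$$

Every $\eta>0$ arises from some $a>0$.
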